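# Worst-Case Limits and Benefits of Lookahead in Rolling Inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Rolling Inventory Problem of Muriel and Ruiz-Benitez when only the next $L$ days of the schedule are known. Their case study copes with limited information by cutting the horizon into two-week windows. We determine how far such windows can be improved. A randomized strategy is judged by the fraction of the full-information savings that it guarantees in expectation, with no limit on computation. We assume that no shipment holds more than a fixed fraction $f<1$ of a truckload of any one product, and we let $\tau\ge1$ be the longest profitable stay in the yard.

When all three implementation policies are allowed, trailer moves have positive cost and $2\le\tau<L$, the best guarantee is exactly $(L-\tau)/(L-1)$. Randomly shifted windows that overlap in one day attain it. Under the Full-Truckload policy alone, measured against the Full-Truckload optimum, one can do much better. For $L\ge2\tau$, the smallest achievable worst-case loss lies between $1/(4\lfloor (L-1)/\tau\rfloor+1)$ and $\tau/(4(L-\tau))$. It is thus asymptotic to $\tau/(4L)$, a quarter of the loss of randomly shifted disjoint windows.

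## 1 Introduction

A warehouse can avoid handling part of an incoming load by parking the trailer and later sending it out as a customer shipment. Muriel and Ruiz-Benitez (2003) call this practice *rolling inventory*. Their model has three costs:

$c_h$ = cost of handling one truckload of product.

$c_t$ = cost of moving a trailer between the dock and the yard.

$h_y$ = cost of keeping a trailer in the yard for one night.

They show that, when the whole schedule is known, three ways of parking a trailer are enough: the Full-Truckload, Ready-To-Go and Partial-Truckload policies. In practice the schedule is revealed gradually. Their case study therefore solves a quarter as six separate two-week problems, and they leave planning under incomplete information for future work.

In this paper, we ask how much any strategy can gain over such windows in the worst case. Suppose that $L$ days are visible and that no stay of more than $\tau$ nights is profitable. Disjoint windows with a random starting day lose up to a fraction $\tau/L$ of the savings. This looks wasteful, since the manager could replan daily, hold spare trailers or reload parked ones. We show that the room for improvement depends on the policies in use.

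1. With all three policies, $c_t>0$ and $2\le\tau<L$, the optimal worst-case loss is exactly $(\tau-1)/(L-1)$. Letting consecutive windows share one day achieves it, and nothing does better.

2. With the Full-Truckload policy alone, the optimal worst-case loss is asymptotic to $\tau/(4L)$ as $L/\tau\to\infty$. For $L=(k+1)\tau$ with an integer $k\ge1$, it lies between $1/(4k+1)$ and $1/(4k)$.

We know of no earlier competitive analysis of this problem with a lookahead window. Averaging over shifted windows is a standard device; see Baker (1994) and Lin, Liu, Wierman and Andrew (2012). Ashlagi et al. (2018) use it for matching with deadlines and lookahead, and obtain a guarantee of the form $1-\tau/L$. Our guarantee in the general case is a small refinement of that argument, and the contribution there is the matching impossibility result.

Our Full-Truckload strategy draws on multi-stage matching. Feng, Niazadeh and Saberi (2021) obtain the ratio $3/4$ for two stages by convex programming. Feng and Niazadeh (2022) obtain $1-(1-1/K)^K$ for fractional allocation in $K$ stages, and treat edge weights by regularizing each price level separately. We borrow their regularizer. Their results do not apply directly, because parked trailers compete for stock as well as for shipments, and a parking decision cannot be undone for free. We remove these obstacles with a reformulation of the stock constraints and a forecast horizon result (for the latter notion, see Chand, Hsu and Sethi (2002)).

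Section 2 describes the model. Sections 3 and 4 treat the Full-Truckload and general cases, and Section 5 evaluates the bounds for the costs used in the original case study.

## 2 Strategies with Limited Lookahead

Days are numbered $1,\dots,T$, and night $x$ follows day $x$. Quantities are measured in truckloads. An instance consists of the following data:

$W_p$ = initial stock of product $p$.

$A_{pt}$ = number of full trailers of product $p$ that arrive on day $t$.

$T_o$ = departure day of shipment $o$.

$F_{op}$ = amount of product $p$ in shipment $o$, with $\sum_pF_{op}\le1$.

Let $A_p(x)$ and $D_p(x)$ be the cumulative arrivals and demand of product $p$ through day $x$. The stock on night $x$ is
$$B_{px}=W_p+A_p(x)-D_p(x),$$
and we assume that it is nonnegative. If full shipments are required, our examples can be topped up with products that have ample stock and no arrivals. This changes only the number of products per shipment.

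We fix $c_h,h_y>0$, $c_t\ge0$ and $f<1$, and consider all instances with $F_{op}\le f$. Let $\tau$ be the integer defined by
$$h_y\tau<c_hf-c_t\le h_y(\tau+1).\tag{1}$$
We assume that $\tau\ge1$.

A *pairing* matches a trailer $a$ of product $p$, arriving on day $t(a)$, with a shipment $o$. Its *span* is $d=T_o-t(a)\ge0$. If $d=0$, it saves $c_hF_{op}$. Otherwise the trailer is parked for $d$ nights under one of three policies.

| Policy | Contents while parked | Savings |
|---|---|---|
| Full-Truckload | the original truckload | $c_hF_{op}-c_t-h_yd$ |
| Ready-To-Go | the whole of shipment $o$ | $c_hF_{op}-c_t-h_yd$ |
| Partial-Truckload | an amount $z\le F_{op}$ of $p$ | $c_hz-2c_t-h_yd$ |

A set of pairings is feasible if it repeats no trailer or shipment and, on each night $x$, the parked trailers hold at most $B_{px}$ of each product $p$. Let $OPT$ be the maximum savings, and let $OPT_F$ be the maximum when only the Full-Truckload policy is used for parking. Deleting pairings preserves feasibility, so by (1) all spans in an optimal solution may be taken to be at most $\tau$.

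A *strategy with lookahead $L$* knows on day $t$ the initial stocks and all arrivals and shipments through day $t+L-1$. We do not confine it to the three policies. It may reload, reassign or empty a parked trailer at any time, subject to these rules:

- Loads change only at the dock. Trailers may enter and leave the complex at either the dock or the yard, and each move between the two costs $c_t$.
- A trailer that stays overnight does so in the yard, at cost $h_y$. The parked contents must respect the stocks $B_{px}$.
- A trailer that leaves as a shipment earns $c_h$ times the amount of its original load that never left it.

The savings of the strategy are its earnings less these costs. A *Full-Truckload strategy* parks only trailers that still hold their original load.

Let $\rho(L)$ be the supremum of the numbers $\rho$ such that some randomized strategy has expected savings at least $\rho\,OPT$ on every instance. Define $\rho_F(L)$ in the same way for Full-Truckload strategies and $OPT_F$. The instance is fixed before the random choices are made, and computation is not limited.

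**Observation 2.1** *Let $L>\tau$. In either setting, optimizing separately over disjoint windows of $L$ days with a uniformly random offset guarantees exactly $1-\tau/L$.*

Indeed, a pairing of span $d\le\tau$ falls inside a window with probability $1-d/L$. An instance whose only profitable pairing has span $\tau$ shows that the bound is attained.

## 3 Full-Truckload Case

In this section we prove the following result.

**Theorem 3.1** *For $L\ge2\tau$,*
$$1-\frac{\tau}{4(L-\tau)}\;\le\;\rho_F(L)\;\le\;1-\frac{1}{4\lfloor (L-1)/\tau\rfloor+1}.$$
*The second inequality holds for every $L\ge1$, even if each shipment has at most two products.*

We first show that the only difficulty is deciding which product's trailers should carry each shipment. We then restate that decision as a matching problem and hedge it at the window boundaries.

### 3.1 A Forecast Horizon for One Product

To *assign* a shipment to product $p$ is to allow only trailers of $p$ to carry it. Fix $p$ and the shipments assigned to it. Let $R_t(k)$ be $c_h$ times the sum of the $k$ largest amounts $F_{op}$ among those departing on day $t$, taking all of them if there are fewer than $k$.

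A *profile* is an integer vector $n=(n_0,\dots,n_T)$ with
$$n_0=n_T=0,\qquad 0\le n_x\le B_{px},\qquad n_t-n_{t-1}\le A_{pt}.$$
It records the number of full trailers parked each night. To carry it out on day $t$, put $\delta=n_t-n_{t-1}$. Park $\delta$ arrivals if $\delta\ge0$, and fetch $-\delta$ parked trailers otherwise. The $A_{pt}-\delta$ trailers now at the dock carry the assigned shipments with the most of $p$, and any left over are emptied. The savings are
$$V(n)=\sum_{t=1}^T\big[\varphi_t(n_t-n_{t-1})-h_yn_t\big],\qquad 
\varphi_t(\delta)=R_t(A_{pt}-\delta)-c_t\max\{-\delta,0\}.$$
Let $v_p$ be the maximum of $V$.

**Lemma 3.2** *If on each day $t$ the schedule and the assignments are known through day $t+\tau$, then a Full-Truckload strategy can save $v_p$ on every product $p$.*

**Proof.** We use the lattice method of Topkis (1978). Write $\vee$ and $\wedge$ for the componentwise maximum and minimum. On each day, the increments of $n\vee n'$ and $n\wedge n'$ lie between those of $n$ and $n'$ and have the same sum. Thus both vectors are profiles and, since $\varphi_t$ is concave,
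$$V(n\vee n')+V(n\wedge n')\ge V(n)+V(n').\tag{2}$$
Hence $V$ has a componentwise least maximizer $n^*$. For the same reason it has a least maximizer $n^H$ among the profiles with $n_H=0$. That constraint separates days $1,\dots,H$ from the later days, so $n^H_0,\dots,n^H_H$ depend only on the data through day $H$.

We claim that $n^*$ is never positive on $\tau+1$ consecutive nights. Otherwise, take a maximal run $u,\dots,v$ of at least $\tau+1$ positive entries and lower each by one. This saves at least $h_y(\tau+1)$ in parking. The term $\varphi_u$ does not decrease, the term $\varphi_{v+1}$ decreases by at most $c_hf-c_t$, and the other terms $\varphi_t$ are unchanged. By (1) we obtain a smaller maximizer, a contradiction.

Next, (2) and the optimality of $n^*$ give $V(n^H\wedge n^*)\ge V(n^H)$. Since $n^H$ is least, $n^H\le n^*$.

Now let $H=t+\tau<T$. By the claim, $n^*_x=0$ for some $x\in[t,H]$, and then $n^H_x=0$ too. On nights $0,\dots,x$, both profiles must be the least maximizer of the first $x$ terms of $V$ subject to $n_x=0$. Therefore $n^*_t=n^H_t$, which can be computed on day $t$. If $t+\tau\ge T$, all the data are known. The strategy can thus follow $n^*$. ∎

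### 3.2 A Matching Formulation

Number the trailers of each product $1,2,\dots$ in order of arrival, and let $k(a)$ be the number of trailer $a$. An *entry* is a triple $(a,o,b)$, where $a$ is a trailer of some product $p$, $o$ is a shipment and $b\in\{0,1\}$, such that
$$0\le T_o-t(a)\le\tau,\qquad D_p(T_o-1)\le W_p+k(a)-1,\tag{3}$$
and such that the *weight*
$$w(a,o,b)=c_hF_{op}-c_t(1-b)-h_y(T_o-t(a))$$
is positive. The second condition in (3) says that older stock covers all demand before day $T_o$. An entry with $b=1$ is *marked*. Marks account for the moves avoided by same-day pairings.

A *plan* is a set of entries that repeats no trailer or shipment and has at most $A_{pt}$ marked entries with product $p$ and departure day $t$. We write $w(M)$ for the total weight of a plan $M$. The point of the definition is that plans have no shared stock constraints.

**Lemma 3.3** *(i) If every shipment in a plan $M$ is assigned to the product of its entry, then $\sum_pv_p\ge w(M)$. (ii) Some plan $M^*$ has $w(M^*)\ge OPT_F$.*

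**Proof.** We argue for one product $p$ at a time.

(i) Suppose that an entry departing on day $t$ uses an earlier trailer while a trailer $a'$ of $p$ arriving on day $t$ is unused. Substitute $a'$. The weight increases, and (3) holds because
$$D_p(t-1)\le W_p+A_p(t-1)\le W_p+k(a')-1.$$
Repeat until no such substitution is possible.

Let $n_x$ count the entries of $p$ with $t(a)\le x<T_o$. By (3), their trailer numbers lie between $D_p(x)-W_p+1$ and $A_p(x)$, so $n_x\le B_{px}$.

Suppose that $u$ entries use trailers arriving on day $t$ and $m$ entries depart on day $t$. Then $\delta=n_t-n_{t-1}=u-m\le A_{pt}$, so $n$ is a profile. Moreover $A_{pt}-\delta\ge m$, so $R_t(A_{pt}-\delta)$ covers the handling savings of these $m$ entries.

The profile pays for $\max\{m-u,0\}$ moves on day $t$. If $u=A_{pt}$, this is at most the number of unmarked entries departing that day. If $u<A_{pt}$, all $m$ entries use trailers of day $t$, so $m\le u$ and there are no moves. Finally, $\sum_xn_x$ equals the sum of the spans. Thus $V(n)$ is at least the weight of the entries of $p$.

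(ii) Take an optimal Full-Truckload solution with spans at most $\tau$. Suppose that it uses the trailers of $p$ numbered $k^0_1<\dots<k^0_m$ for shipments $o_1,\dots,o_m$, listed by departure days $T_1\le\dots\le T_m$. Sorting two lists preserves componentwise inequalities between them, so trailer $k^0_i$ arrives in $[T_i-\tau,T_i]$. Define
$$k_m=A_p(T_m),\qquad k_i=\min\{A_p(T_i),\,k_{i+1}-1\}\quad(i<m),$$
and match $o_i$ with trailer $k_i$. Backward induction gives $k_i\ge k^0_i$. Hence these trailers exist and are distinct, all spans lie in $[0,\tau]$, and the total span has not increased.

To verify the second condition in (3), fix $i$ and put $x=T_i-1$. Let $j\ge i$ be the first index with $k_j=A_p(T_j)$, so that $k_i=A_p(T_j)-(j-i)$. In the original solution, at most $A_p(T_j)-A_p(x)$ of the shipments $o_i,\dots,o_j$ use trailers that arrive after day $x$. The others use trailers parked full on night $x$. Therefore
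$$B_{px}\ge j-i+1-A_p(T_j)+A_p(x)=A_p(x)-k_i+1,$$
which is the required inequality.

Mark the shipments that had span zero in the original solution. There are at most $A_{pt}$ of them on day $t$. The resulting triples weigh at least as much as the original savings. Discarding those of nonpositive weight gives $M^*$. ∎

If every shipment has just one product, the assignment is forced. The two lemmas then show that a lookahead of $\tau+1$ days achieves $OPT_F$ exactly.

### 3.3 Hedged Windows

We now prove the first inequality in Theorem 3.1. Let $\ell=L-\tau\ge\tau$. Draw $U$ uniformly from $\{0,\dots,\ell-1\}$ and put $s_j=U+j\ell$ for every integer $j$.

*Block $j$* consists of the shipments of days $s_j,\dots,s_{j+1}-1$. The *zone* $Z_j$ consists of the trailers arriving on days $s_j-\tau,\dots,s_j-1$. The zones are disjoint. By (3), a trailer in $Z_j$ can serve only blocks $j-1$ and $j$, and a trailer outside the zones can serve only one block.

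For a plan $X$, a trailer $a$ and a level $\theta\ge0$, let $\chi_{a\theta}(X)$ be 1 if $X$ uses $a$ in an entry of weight greater than $\theta$, and 0 otherwise. For a distribution $\mu$ over plans, put $\chi(\mu)=E_\mu\,\chi(X)$. We write
$$\langle\alpha,\beta\rangle_j=\sum_{a\in Z_j}\int_0^\infty\alpha_{a\theta}\,\beta_{a\theta}\,d\theta .$$

The strategy treats the blocks in order. Block $j$ is treated on day $\max\{1,s_j-\tau\}$, when the schedule is visible through day $s_{j+1}-1$.

1. Among distributions $\mu$ over plans that use only shipments of block $j$, find a maximizer $\mu_j$ of
$$E_\mu w(X)-\langle\pi_{j-1},\chi(\mu)\rangle_j-\tfrac12\langle\chi(\mu),\chi(\mu)\rangle_{j+1}.\tag{4}$$
Break ties by a fixed rule and put $\pi_j=\chi(\mu_j)$. Empty blocks have $\pi_j=0$.

2. Draw $X_j$ from $\mu_j$, independently of the earlier draws. Assign each shipment in $X_j$ to the product of its entry.

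The second term of (4) charges for conflicts with the previous block, and the third hedges against the next one. Assignments are made early enough for Lemma 3.2, so the yard can be operated to save $\sum_pv_p$.

**Proof of the guarantee.** Fix $U$. The distributions $\mu_j$ are then fixed and the plans $X_j$ are independent. Form their union and, whenever a trailer appears twice, delete the lighter of its two entries. The result $M$ is a plan, since each limit on marks involves only one block. By Lemma 3.3(i), the strategy saves at least $w(M)$.

Independent nonnegative random variables satisfy $E\min\{Y,Y'\}=\int_0^\infty P(Y>\theta)P(Y'>\theta)\,d\theta$. Hence
$$E\,w(M)=\sum_j\big[E\,w(X_j)-\langle\pi_{j-1},\pi_j\rangle_j\big].\tag{5}$$

Let $X^*_j$ be the part of $M^*$ in block $j$. The derivative of (4) at $\mu_j$ toward the point mass on $X^*_j$ is nonpositive. That is,
$$E\,w(X_j)-\langle\pi_{j-1},\pi_j\rangle_j\;\ge\; w(X^*_j)-\langle\pi_{j-1},\chi(X^*_j)\rangle_j-\langle\pi_j,\chi(X^*_j)-\pi_j\rangle_{j+1}.$$
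On $Z_j$ we have $\chi(X^*_{j-1})+\chi(X^*_j)=\chi(M^*)$. Summing over $j$ and using (5),
$$E\,w(M)\ge w(M^*)-\sum_j\langle\pi_{j-1},\chi(M^*)-\pi_{j-1}\rangle_j .$$
For $\chi\in\{0,1\}$ and any real $\pi$, we have $\pi(\chi-\pi)\le\chi/4$. The last sum is therefore at most a quarter of the weight of the entries of $M^*$ whose trailers lie in a zone. Each trailer lies in a zone with probability $\tau/\ell$ over the choice of $U$. The expected savings are thus at least $(1-\tau/(4\ell))\,w(M^*)$, and Lemma 3.3(ii) completes the proof. ∎

When $c_t=0$, marks are irrelevant and (4) reduces to a convex quadratic program over a bipartite matching polytope. For $c_t>0$ we make no claim about running time.

One might hope to use the linear relaxation of Muriel and Ruiz-Benitez (2003) instead, since their Theorem 3.1 states that all its extreme points are integral. The relaxation has a variable for each pairing, the trailer and shipment constraints, and a limit of $\lfloor B_{px}\rfloor$ on parked trailers. Their statement is too strong.

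**Observation 3.4** *The Full-Truckload relaxation can have fractional extreme points.*

Take two products with $W_p=1/2$ and $W_q=2$. Trailers $a$ and $a'$ of $p$ arrive on days 1 and 2, and a trailer $a''$ of $q$ arrives on day 1. Shipments $o_1,\dots,o_4$, each half $p$ and half $q$, depart on days $1,2,3,3$. Give the value $1/2$ to
$$(a,o_3),\quad(a,o_1),\quad(a'',o_1),\quad(a'',o_4),\quad(a',o_4)$$
and 0 to all other pairings. This point is feasible. Consecutive pairings in the list share a tight trailer or shipment constraint, and the first and last share the tight limit $\lfloor B_{p2}\rfloor=1$. These five equations form an odd cycle and have a unique solution, so the point is extreme. Their network flow argument still gives an integral optimum for their savings function, which is all that their computations need.

### 3.4 The Constant One Quarter Is Best Possible

**Proof of the second inequality in Theorem 3.1.** Let $k=\lfloor(L-1)/\tau\rfloor$ and
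$$\omega=\min\{h_y,\ (c_hf-c_t-h_y\tau)/4\}>0.$$
For $i=1,\dots,k+1$, product $i$ has initial stock 1 and one trailer $a_i$, arriving on day $1+(i-1)\tau$. Shipment $o_i$ departs on day $1+i\tau$. Its amount of product $i$ is chosen so that the pairing $(a_i,o_i)$ saves $\omega$ if $i=1$ and $2\omega$ otherwise. For $i\le k$, it also holds $2\omega/c_h$ of product $i+1$, so the same-day pairing $(a_{i+1},o_i)$ saves $2\omega$. The choice of $\omega$ keeps every shipment within its size limits.

We compare two instances. The *long* one has all $k+1$ shipments, and the pairings $(a_i,o_i)$ save $(2k+1)\omega$. The *short* one omits $o_{k+1}$, and the pairings $(a_{i+1},o_i)$ save $2k\omega$. Since $1+(k+1)\tau>L$, the instances look the same on day 1. Let $y$ be the probability that a given strategy parks $a_1$ on night 1.

In the short instance, the trailer that carries any one of the $k$ shipments saves at most $2\omega$. If $a_1$ is parked, it either carries $o_1$ and saves at most $\omega$, or it earns nothing and costs at least $h_y\ge\omega$. The expected savings are thus at most $(2k-y)\omega$.

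In the long instance, $a_1$ saves at most $\omega$ if it is parked and at most 0 otherwise. Each of the other $k$ trailers saves at most $2\omega$. The expected savings are thus at most $(2k+y)\omega$.

A guarantee $\rho\ge0$ therefore requires
$$y\le2k(1-\rho)\qquad\text{and}\qquad 1-y\le(2k+1)(1-\rho).$$
Adding these gives $1-\rho\ge1/(4k+1)$. ∎

## 4 General Case

A Ready-To-Go trailer reserves several products at once. We show that this lets one loading decision constrain a long sequence of later ones, so that hedging no longer improves the worst case.

**Theorem 4.1** *Let $c_t>0$ and $\tau\ge2$. Then $\rho(L)=0$ for $L\le\tau$, and*
$$\rho(L)=\frac{L-\tau}{L-1}\qquad\text{for }L>\tau .$$
*These values are unchanged if each shipment has at most $4\tau-3$ products. With at most five products per shipment and $L>\tau$, no strategy guarantees more than $1-1/\lceil (L-1)/(\tau-1)\rceil$, which equals $\rho(L)$ whenever $\tau-1$ divides $L-1$.*

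### 4.1 Windows That Share a Day

**Proof of the guarantee.** Unloading every trailer guarantees 0, so let $L>\tau$. Place cuts $s_j$ every $L-1$ days with a uniformly random offset. On day $\max\{1,s_j\}$, choose an optimal set of pairings among those with
$$s_j\le t(a)<s_{j+1},\qquad s_j<T_o\le s_{j+1}.$$
All the required data are visible. Different windows use different trailers, shipments and nights, so their solutions are jointly feasible.

A pairing of span $d\in[1,\tau]$ is excluded only if a cut falls strictly between its two days. This has probability $(d-1)/(L-1)$. A pairing of span 0 is excluded only if its day is a cut, which has probability $1/(L-1)$. Since $\tau\ge2$, each pairing of an optimal solution remains available with probability at least $1-(\tau-1)/(L-1)$. ∎

### 4.2 No Strategy Does Better

The instance offers a sequence of stages. At each stage the manager can prepare one of many labelled shipments, and shipments that wait together must have the same label. One label works at every stage, but its digits are revealed one at a time. To enforce equal labels we use two complementary packing constraints, a device familiar from two-dimensional knapsack reductions (see Kellerer, Pferschy and Pisinger (2004)).

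**Proof of the impossibility.** Choose a spacing $m\in\{1,\tau-1\}$ and put $g=(\tau-1)/m$. Fix integers $n,K\ge2$. Let $d_u=1+(u-1)m$, and call $u=1,\dots,n$ the *stages*.

A *label* is an integer $\sigma\in\{0,\dots,C\}$, where $C=K^n-1$. Its digits in base $K$ are $\sigma_1,\dots,\sigma_n$. Draw a hidden label $\xi$ uniformly at random. Put
$$\omega=\min\{c_t,\ c_hf-c_t-h_y\tau\}>0,\qquad F=(c_t+h_y\tau+\omega)/c_h\le f,$$
and let $\epsilon>0$ be small.

*Main products.* For each stage $u$ and label $\sigma$ there is a product with no initial stock and one trailer $a(u,\sigma)$, arriving on day $d_u$. A small shipment takes $\epsilon$ of this product on the same day. If $\sigma_u=\xi_u$, and only then, there is also a shipment $o(u,\sigma)$ on day $d_u+\tau$ containing $F$ of the product.

*Tag products.* For each stage $u$ and each integer $v$ with $u<v\le u+g$, including values $v>n$, there are two products $e_{uv}$ and $e'_{uv}$. Each has initial stock $3C\epsilon$ and one trailer, arriving on day $d_v+1$. The shipments contain the following amounts, where the second row applies when $v\le n$.

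| Shipment | Amount of $e_{uv}$ | Amount of $e'_{uv}$ |
|---|---|---|
| $o(u,\sigma)$ | $(2C+\sigma)\epsilon$ | $(3C-\sigma)\epsilon$ |
| $o(v,\sigma)$ | $(C-\sigma)\epsilon$ | $\sigma\epsilon$ |

These rules define the *load* of $o(u,\sigma)$ whether or not that shipment occurs. It has at most $4g+1$ products. Take $\epsilon$ so small that all shipments obey the size limits, $F+\epsilon\le1$, and the total demand for each tag is at most 1.

No demand for $e_{uv}$ or $e'_{uv}$ occurs before day $d_u+\tau\ge d_v+1$. Each of them therefore has stock exactly $3C\epsilon$ through night $d_v$, and at least $3C\epsilon$ afterwards. In particular, the schedule is feasible.

*The offline savings.* Pair $a(u,\xi)$ with $o(u,\xi)$ under the Ready-To-Go policy at every stage. The parked trailers hold at most $3C\epsilon$ of each tag and at most $F\le1-\epsilon$ of each main product. Thus $OPT\ge n\omega$.

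*Profitable trailers.* Consider a strategy with its random choices fixed. Say that stage $u$ *succeeds with label $\sigma$* if $a(u,\sigma)$ carries $o(u,\sigma)$ with positive savings.

Such a trailer spends $\tau$ nights in the yard and must visit the dock, so it moves at least once. Its savings are at most $\omega$ with one move, and at most $\omega-c_t\le0$ with more. It therefore moves exactly once. It cannot be parked untouched on arrival, because the stock of its product is then $1-\epsilon$. Hence its only move is from the dock to the yard on day $d_u$, and it holds the load of $o(u,\sigma)$ on nights $d_u,\dots,d_u+\tau-1$.

Every trailer that does not give a success saves at most $3C\epsilon\,c_h$.

*Nearby successes have equal labels.* Two loads of stage $u$ need at least $4C\epsilon$ of $e_{u,u+1}$, which exceeds its stock on night $d_u$. So there is at most one label $\sigma$ such that $a(u,\sigma)$ holds the load of $o(u,\sigma)$ on that night. Call it $\sigma^{(u)}$ if it exists. In particular, a stage succeeds with at most one label.

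Suppose that stages $u<v\le u+g$ succeed with labels $\sigma$ and $\sigma'$. Both trailers are parked on night $d_v$, so
$$(2C+\sigma)+(C-\sigma')\le3C,\qquad (3C-\sigma)+\sigma'\le3C.$$
Hence $\sigma=\sigma'$. Divide the successful stages into maximal *chains*, in which consecutive members differ by at most $g$. All members of a chain have the same label.

*Chains are short.* The digit $\xi_v$ affects only the shipments of day $d_v+\tau$. Put
$$\lambda=\max\Big\{0,\ \Big\lfloor\frac{L-1-\tau}{m}\Big\rfloor+1\Big\}.$$
If $v\ge u+\lambda$, then $d_v+\tau>d_u+L-1$, so $\xi_v$ is independent of everything done through day $d_u$. The event that $\sigma^{(u)}$ exists and has $v$-th digit $\xi_v$ then has probability at most $1/K$.

With probability at least $1-n^2/K$, none of these events occurs. In that case a chain that starts at $u$ contains no stage $v\ge u+\lambda$, because the shipment $o(v,\sigma^{(u)})$ does not exist.

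A chain then stretches over some $c\le\lambda$ consecutive indices and is followed by $g$ indices without a success. These intervals of length $c+g$ are disjoint and lie in $\{1,\dots,n+g\}$. Since $c/(c+g)\le\lambda/(\lambda+g)$, there are at most $(n+g)\lambda/(\lambda+g)$ successes.

*The resulting bound.* Let $Q$ be the number of trailers, which does not depend on $\epsilon$ or $\xi$. Averaged over $\xi$ and the random choices of the strategy, the savings are at most
$$\omega\Big[\frac{(n+g)\lambda}{\lambda+g}+\frac{n^3}{K}\Big]+3C\epsilon\,c_hQ.$$
For some fixed $\xi$ the expected savings are no larger, while $OPT\ge n\omega$. Let $\epsilon\to0$, then $K\to\infty$, then $n\to\infty$. It follows that no strategy guarantees more than $\lambda/(\lambda+g)$.

If $L\le\tau$, then $\lambda=0$. If $L>\tau$, the spacing $m=1$ gives $\lambda=L-\tau$ and $g=\tau-1$. This is the bound $(L-\tau)/(L-1)$, with at most $4\tau-3$ products per shipment. The spacing $m=\tau-1$ gives $g=1$ and $\lambda+1=\lceil(L-1)/(\tau-1)\rceil$, with at most five products per shipment. ∎

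## 5 Numerical Illustration

Muriel and Ruiz-Benitez (2003) use $c_h=500$, $c_t=50$ and $h_y=25$. For illustration we take daily periods and $f=1/2$, which gives $\tau=7$. Table 1 lists the resulting guarantees.

| $L$ | Disjoint windows | $\rho(L)$ | Bounds on $\rho_F(L)$ |
|---|---|---|---|
| 14 | 1/2 | 7/13 | 3/4 to 4/5 |
| 21 | 2/3 | 7/10 | 7/8 to 8/9 |
| 28 | 3/4 | 7/9 | 11/12 to 12/13 |
| 56 | 7/8 | 49/55 | 27/28 to 28/29 |

Table 1: Guaranteed fraction of the corresponding full-information savings

Guaranteeing 90% of $OPT$ requires a lookahead of 61 days. To guarantee 90% of $OPT_F$, 25 days are sufficient and 22 are necessary. These are worst-case figures. The instances of Section 4 have very many products and thin margins, and we do not suggest that they are typical.

## 6 Conclusions

In this paper we determine how far planning windows for rolling inventory can be improved in the worst case, when no shipment exceeds a fixed fraction $f<1$ of a truckload of one product. With all three policies, positive moving costs and $2\le\tau<L$, a one-day overlap between randomly shifted windows is already optimal. With full trailers only, hedging at the boundaries reduces the loss of disjoint windows by a factor that tends to four, and no larger limiting factor is possible.

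Three questions remain. The first is the exact value of $\rho_F(L)$ for finite $L$. The second is whether its leading constant can be attained in polynomial time when $c_t>0$. The third is the best guarantee when Partial-Truckload trailers are allowed but Ready-To-Go trailers are not.
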